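\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\dist}{dist}

\title{Uniform Wisdom of Crowds in Equal-Neighbor Influence Systems:\\ The Sharp Rate and the Exact Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd holds independent unbiased estimates of a parameter and revises them by French--DeGroot averaging. It is uniformly wise if the largest error that its average opinion ever makes vanishes in probability as the crowd grows. For equal-neighbor averaging on undirected graphs and Gaussian noise, Bullo, Fagnani and Franci proved that the absence of prominent individuals is equivalent to a weaker property, pre-uniform wisdom. They obtained uniform wisdom under an additional bound on the mixing time.

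We show that no such bound is needed, and we determine exactly which noise laws are allowed. For i.i.d.\ centered noise $\xi$, every equal-neighbor sequence without prominent individuals is uniformly wise if and only if
$\int_1^\infty \sup_{y\ge x}\big(y\,\Prob[|\xi|>y]\big)\,dx/x<\infty$.
Finite variance is sufficient, and a finite mean is not. For $1<p\le2$ and noise with unit $p$-th moment, the $p$-th moment of the largest error is at most $Ca^{(p-1)/2}/(p-1)$, where $a$ is the maximum column average of the equal-neighbor matrix. In the worst case over graphs and noise laws, this is sharp up to an absolute constant. The positive results extend to symmetric weights whose maximum is at most a constant times the minimum weighted degree.
\end{abstract}

\section{Introduction}

\textit{Problem description and motivation.}
Averaging many independent estimates cancels their errors. Discussion can undo this cancellation, because it lets a few initial opinions spread through a large part of the population. An observer who polls a crowd would like to know that the average opinion is accurate whenever the discussion stops. If the stopping time can depend on the opinions, a guarantee for each prescribed time is not enough. One has to control the largest error along the entire trajectory. This paper asks when that error is small on an undirected network, how small it is, and what must be assumed about the individual estimates.

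\medskip
\textit{Literature review.}
Golub and Jackson~\cite{GJ} characterized the networks on which the consensus reached by the French--DeGroot model~\cite{DeGroot,French} is asymptotically correct. Bullo, Fagnani and Franci~\cite{BFF} turned to the transient and defined one-time, finite-time, pre-uniform and uniform wisdom, working with Gaussian noise. Theirs is the closest work to ours. For a stochastic matrix $P$ of size $n$, let $\|\frac1nP\|_1$ be its maximum column average. They proved that equal-neighbor matrices satisfy
\begin{equation}\label{eq:BFF1}
 \sup_k\|\tfrac1nP^k\|_1\le 2\|\tfrac1nP\|_1^{1/2},
\end{equation}
and deduced that the absence of prominent individuals, one-time wisdom and pre-uniform wisdom are equivalent in this class. Pre-uniform wisdom controls the supremum over time of the variance of the error. For the supremum of the error itself, the estimate in \cite[Section 5]{BFF} has the form
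\begin{equation}\label{eq:BFF2}
 \Prob\Big[\sup_k|\ave(x(k))-\mu|\ge\delta\Big]\le \frac{C\sigma^2}{\delta^2}\,\|\tfrac1nP\|_1^{1/2}\,\tau_{\rm mix}(P).
\end{equation}
Here $x(k)$ is the opinion vector, $\mu$ is the parameter, $\sigma^2$ is the noise variance and $\tau_{\rm mix}$ is the mixing time. Their general sufficient condition for uniform wisdom is $\tau_{\rm mix}(P)\sup_k\|\frac1nP^k\|_1\to0$, which requires $\tau_{\rm mix}=o(n)$.

Later research has addressed finite groups~\cite{TWB}, robust variants of the update rule~\cite{AAAP}, and randomized averaging with i.i.d.\ initial opinions~\cite{EPP1,EPP2}. We know of no earlier result that removes the mixing time from~\eqref{eq:BFF2}. At a prescribed time, wisdom is a weak law of large numbers for weighted sums, for which a finite mean suffices~\cite{Pruitt}.

Our proofs use several classical ideas. We combine Rota's representation of even powers of a reversible operator~\cite{Rota} with L\'epingle's variation inequality~\cite{Lep,PX}. This combination is known; see~\cite{JR,MSZ}. We bound sums of independent processes by symmetrization and chaining~\cite{Dudley,Pollard}. The splitting of summands into three ranges, with the middle range handled by counting pairs, goes back to Erd\H{o}s~\cite{Erdos}.

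\medskip
\textit{Contributions.}
First, we prove a maximal inequality (Theorem~\ref{thm:max}) that gives~\eqref{eq:BFF2} without the mixing time, for all independent centered noise with variances at most $\sigma^2$. It covers every moment $1<p\le2$. Its dependence on both $p$ and $\|\frac1nP\|_1$ is optimal up to an absolute constant. The graph need not be connected or aperiodic.

Second, we add uniform wisdom to the equivalence of~\cite{BFF} and identify all the i.i.d.\ centered nondegenerate noise laws for which the enlarged equivalence holds (Theorem~\ref{thm:main}). They are those satisfying the integral condition in the abstract. For every other such law there is an equal-neighbor sequence without prominent individuals whose largest error tends to infinity in probability. The main step in the sufficiency proof applies our estimates to the Kronecker square of the matrix. This limits how many pairs of individuals can be influential at the same time.

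Third, we treat symmetric weights. The maximal inequality holds after multiplying $\|\frac1nP\|_1$ by the ratio of the largest weight to the smallest weighted degree, and the equivalence holds when this ratio is bounded. An example shows that, with unrestricted symmetric weights, pre-uniform wisdom does not imply uniform wisdom even for Gaussian noise.

\medskip
\textit{Paper organization.}
Section~\ref{sec:def} sets up the model and the noise condition. Section~\ref{sec:ex} constructs the networks behind our negative results. Section~\ref{sec:max} proves the maximal inequality, and Section~\ref{sec:main} proves the characterization. Section~\ref{sec:concl} concludes.

\subsection{Review of notation and preliminary concepts}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Logarithms are natural. For $x\in\R^n$, put $\ave(x)=\frac1n\sum_ix_i$.

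\medskip
\textit{Stochastic matrices.}
For a row-stochastic matrix $P\in\R^{n\times n}$ and an integer $k\ge0$, define
\[
 \chi_j(k)=\frac1n\sum_{i=1}^n(P^k)_{ij},\qquad
 a=\|\tfrac1nP\|_1=\max_j\chi_j(1),\qquad
 b_j=\sup_{k\ge0}\chi_j(k).
\]
We call $\chi_j(k)$ the \emph{influence} of $j$ at time $k$. The vector $\chi(k)$ is the law at time $k$ of the Markov chain with transition matrix $P$ and uniform initial state.

\medskip
\textit{Equal-neighbor and weighted-neighbor models.}
Let $W$ be a symmetric nonnegative matrix whose degrees $d_i=\sum_jW_{ij}$ are positive. The matrix with entries $P_{ij}=W_{ij}/d_i$ is called \emph{weighted-neighbor}. It is \emph{equal-neighbor} in the special case of a binary $W$. Self-loops are allowed. We set
\[
 \kappa=\frac{\max_{i,j}W_{ij}}{\min_id_i},\qquad \alpha=\kappa a.
\]
These quantities do not change when $W$ is rescaled. In the equal-neighbor case $\kappa=1/\min_id_i\le1$, and hence $\alpha\le a$.

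\section{Wisdom under general noise: definitions and basic results}\label{sec:def}

Opinions evolve according to
\[
 x(k+1)=Px(k),\qquad x_j(0)=\mu+\xi_j.
\]
Throughout, the noise variables $\xi_1,\dots,\xi_n$ are independent, integrable and centered. The error of the crowd and its supremum are
\[
 Y(k)=\ave(x(k))-\mu=\sum_j\chi_j(k)\xi_j,\qquad Y^*=\sup_{k\ge0}|Y(k)|.
\]
We consider sequences of such systems with $n\to\infty$, and usually omit the dependence on $n$. By \emph{i.i.d.\ noise} we mean that every $\xi_j$, for every $n$, has the law of one fixed variable $\xi$.

\begin{definition}[Wisdom notions~\cite{BFF}]
A sequence of stochastic matrices of increasing dimensions
\begin{enumerate}
\item has \emph{no prominent individual} if $a\to0$;
\item is \emph{one-time wise} if $Y(1)\to0$ in probability;
\item is \emph{pre-uniformly wise} if $\max_jb_j\to0$;
\item is \emph{uniformly wise} if $Y^*\to0$ in probability.
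\end{enumerate}
\end{definition}

In (i), an individual whose one-time influence stays bounded below along a subsequence counts as prominent.

\begin{definition}[Tail condition]
Let $g(x)=\sup_{y\ge x}\sup_{n,j}\,y\,\Prob[|\xi_j|>y]$, a nonincreasing function of $x$. The noise satisfies the \emph{tail condition} if
\begin{equation}\label{eq:T}\tag{T}
 \int_1^\infty g(x)\,\frac{dx}{x}<\infty.
\end{equation}
\end{definition}

We also write $A=\sup_{n,j}\E|\xi_j|$ and $\omega(K)=\sup_{n,j}\E\big[|\xi_j|\one_{\{|\xi_j|>K\}}\big]$.

\begin{lemma}[The tail condition and moments]\label{lem:tail}
Condition~\eqref{eq:T} implies that $A<\infty$ and that $\omega(K)\to0$ as $K\to\infty$. For i.i.d.\ noise, \eqref{eq:T}
\begin{enumerate}
\item holds if $\E[|\xi|\log^+|\xi|]<\infty$;
\item holds if $y\,\Prob[|\xi|>y]$ is eventually nonincreasing;
\item fails for some symmetric law with $\E[|\xi|(\log^+|\xi|)^\beta]<\infty$ for all $0<\beta<1$.
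\end{enumerate}
\end{lemma}

\begin{proof}
Integrating tails gives $\omega(K)\le g(K)+\int_K^\infty g(x)\,dx/x$. Under~\eqref{eq:T} both terms tend to zero, and $A\le K+\omega(K)$.

For (i), integrate the bound $g(x)\le\E[|\xi|\one_{\{|\xi|>x\}}]$ against $dx/x$. In case (ii), $g(x)/x=\Prob[|\xi|>x]$ for large $x$, and $\xi$ is integrable. For (iii), put $z_r=\exp(2^r)$, let $\Prob[|\xi|=z_r]=2^{-r}/z_r$ for $r\ge1$, and place the remaining mass at $0$. The stated moment equals $\sum_r2^{-r(1-\beta)}$. Since $g\ge2^{-r}$ on $[z_{r-1},z_r)$, each of these intervals contributes at least $1/2$ to the integral in~\eqref{eq:T}.
\end{proof}

The next fact is standard (compare~\cite{BFF,Pruitt}). We include a proof because the noise may have infinite variance.

\begin{lemma}[One-time wisdom]\label{lem:one}
For nondegenerate i.i.d.\ noise, a sequence of stochastic matrices is one-time wise if and only if $a\to0$.
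\end{lemma}

\begin{proof}
Truncating at level $K$ and recentering gives $\E|Y(1)|\le Ka^{1/2}+2\omega(K)$. As $\xi$ is integrable, $a\to0$ implies $\E|Y(1)|\to0$. Conversely, let $a\to a_\infty>0$ along a subsequence, and let $\varphi$ be the characteristic function of $\xi$. Choose $t$ with $|\varphi(ta_\infty)|<1$. Then $|\E e^{\mathrm{i}tY(1)}|\le|\varphi(ta)|$ does not tend to $1$.
\end{proof}

To prove that $Y^*$ is large, it is enough to find one large error held by an individual who is influential at some time.

\begin{lemma}[A single large error]\label{lem:large}
For every stochastic matrix and every $\lambda>0$,
\[
 \Prob[Y^*>\lambda/2]\ge1-\exp\Big(-\sum_j\Prob[b_j|\xi_j|>\lambda]\Big)-\frac{2A}{\lambda}.
\]
\end{lemma}

\begin{proof}
Let $J$ be the least index with $b_J|\xi_J|>\lambda$. The exponential bounds the probability that no such index exists. Condition on $J=j$ and on $\xi_j$, and let $k$ be the first time with $\chi_j(k)|\xi_j|>\lambda$. The variables $\xi_i$ with $i>j$ keep their laws. Those with $i<j$ are conditioned on $|\xi_i|\le\lambda/b_i$, which does not increase their absolute means. Hence $\sum_{i\ne j}\chi_i(k)|\xi_i|$ has conditional mean at most $A$. By Markov's inequality it is below $\lambda/2$ with conditional probability at least $1-2A/\lambda$.
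\end{proof}

\section{Counterexamples and extremal networks}\label{sec:ex}

It is remarked in~\cite{BFF} that pre-uniform wisdom does not guarantee uniform wisdom for general stochastic matrices. Our first example shows that symmetry of the weights does not close this gap.

\begin{example}[A layered weighted graph is pre-uniformly wise, but not uniformly wise]\label{ex:layers}
Let the noise be standard Gaussian. Given an integer $M\ge1$, choose $L\ge2$ with $L\,\Prob[|\xi|>3M^2]\ge1$, and then $R$ with $(R/(R+1))^L\ge2/3$. Take a layer $\Lambda_0$ of $ML$ nodes and layers $\Lambda_1,\dots,\Lambda_L$ of $M$ nodes each. Join $\Lambda_{s-1}$ completely to $\Lambda_s$ by edges of equal weight and of total weight $R^s$. Add a unit self-loop at each node of $\Lambda_L$, so that the matrix is primitive.

By symmetry $\chi(k)$ is constant on each layer, so $b_j\le1/M$ for all $j$. The chain starts in $\Lambda_0$ with probability $1/2$. Until it reaches $\Lambda_L$, each step moves it forward with probability at least $R/(R+1)$. Therefore $\chi_j(s)\ge1/(3M)$ for $j\in\Lambda_s$ and $1\le s\le L$. Lemma~\ref{lem:large} with $\lambda=M$ gives
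$\Prob[Y^*>M/2]\ge1-e^{-M}-2A/M$.
As $M\to\infty$, the sequence is pre-uniformly wise while $Y^*\to\infty$ in probability.
\end{example}

On an unweighted graph, a fixed share of the influence can still visit arbitrarily many groups, provided that the groups grow. The following construction supplies the lower bounds in both of our theorems.

\begin{lemma}[A chain of hubs]\label{lem:hubs}
Let $D,S\ge1$ and $M_s\ge4^sD$, $1\le s\le S$, be integers, and let $c_0=1/40000$. For every sufficiently large $n$ there is a primitive equal-neighbor matrix of size $n$ such that
\begin{enumerate}
\item $\alpha=a\le D^{-2}$;
\item there are disjoint sets $H_1,\dots,H_S$ and times $k_1,\dots,k_S$ with $|H_s|=M_s$ and $\chi_j(k_s)\ge c_0/M_s$ for all $j\in H_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a common multiple $N$ of the $M_s$ with $n/8\le N\le n/4$. Stage $s$ of the graph is the complete bipartite graph between a set $H_s$ of $M_s$ \emph{hubs} and a set $U_s$ of $2^sN/M_s$ nodes. Attach $M_1$ new leaves to each node of $U_1$, and count these $2N$ leaves as part of stage $1$. So far we have used at most $3N+\sum_sM_s<n$ nodes. Pick $y_s\in U_s$ for $s\le S$, and call the unused nodes $y_{S+1},\dots,y_{S'}$. Add the path $y_1,y_2,\dots,y_{S'}$ and a self-loop at $y_{S'}$. The graph is connected and aperiodic. Its minimum degree is $1$, so $\alpha=a$.

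The column sum of a hub in $H_s$ is at most $|U_s|/M_s=2^sN/M_s^2\le n/D^2$. The column sum of any other node is at most its degree, which is at most $2\max_sM_s+2$. This proves (i) for large $n$.

For (ii), fix $s$ and put $\Gamma=2^sN$. Let $F$ be the union of the first $s$ stages. The only edge leaving $F$ is $y_sy_{s+1}$. Let $\tau$ be the hitting time of $y_{s+1}$ by the random walk $(X_k)$, and let $G(x,j)$ be the expected number of visits to $j$ before $\tau$, starting from $x$. We claim that
\begin{equation}\label{eq:green}
 d_j\le G(x,j)\le d_j\dist(j,y_{s+1})\qquad(x,j\in F).
\end{equation}
Indeed, $G(x,j)/d_j$ is the voltage at $j$ when a unit current flows from $x$ to the grounded node $y_{s+1}$ \cite[Chapter 2]{LP}. All of the current crosses $y_sy_{s+1}$. The voltage is therefore $1$ at $y_s$, and at least $1$ on $F$ by the minimum principle. No edge carries more than a unit current, which gives the upper bound.

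The degrees in stage $i\le s$ sum to at most $5\cdot2^iN$, and its nodes are within distance $s-i+4$ of $y_{s+1}$. The degrees in $H_s$ sum to $\Gamma$. Thus~\eqref{eq:green} gives, for $x\in F$,
\[
 \E_x\tau\le5\Gamma\sum_{l\ge0}2^{-l}(l+4)=50\Gamma,\qquad \sum_{j\in H_s}G(x,j)\ge\Gamma.
\]
Let $K=5000\Gamma$. The Markov property and Markov's inequality yield
\[
 \E_x(\tau-K)^+\le50\Gamma\,\Prob_x[\tau>K]\le(50\Gamma)^2/K=\Gamma/2.
\]
Consequently $\sum_{k<K}\Prob_x[X_k\in H_s]\ge\Gamma/2$ for all $x\in F$. Since $|F|\ge2N\ge n/4$, we get $\sum_{k<K}\sum_{j\in H_s}\chi_j(k)\ge\Gamma/8$. At some time $k_s<K$ the total influence of $H_s$ is therefore at least $c_0$. The hubs in $H_s$ have identical neighborhoods, so they share it equally.
\end{proof}

\section{A sharp maximal inequality for weighted-neighbor matrices}\label{sec:max}

In this section we bound $Y^*$ in terms of $\alpha$, a quantity that can be read off the weights and one step of the dynamics.

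\begin{theorem}[The largest error is controlled by the one-time influence]\label{thm:max}
Let $1<p\le2$. For every weighted-neighbor matrix and all independent centered noise,
\begin{align}
 \max_jb_j&\le\alpha^{1/2},\label{eq:sup}\\
 \E\big[(Y^*)^p\big]&\le\frac{C}{p-1}\,\alpha^{(p-1)/2}\max_j\E|\xi_j|^p.\label{eq:max}
\end{align}
Conversely, for every $\alpha_0\in(0,1]$ there are a primitive equal-neighbor matrix with $\alpha=a\le\alpha_0$ and independent, identically distributed symmetric variables $\xi_j$ with $\E|\xi_j|^p=1$ such that
\begin{equation}\label{eq:lower}
 \E\big[(Y^*)^p\big]\ge\frac{c}{p-1}\,\alpha_0^{(p-1)/2}.
\end{equation}
For $p=2$ the matrix can be chosen so that~\eqref{eq:lower} holds for all noise with unit variances.
\end{theorem}

\begin{remark}[Estimates for finite populations]
Let $P$ be equal-neighbor, with degrees between $d_{\min}$ and $d_{\max}$, and let the variances be at most $\sigma^2$. Since $a\le d_{\max}/(nd_{\min})$, the case $p=2$ gives
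\[
 \Prob[Y^*\ge\delta]\le\frac{C\sigma^2}{\delta^2}\Big(\frac{a}{d_{\min}}\Big)^{1/2}
 \le\frac{C\sigma^2}{\delta^2d_{\min}}\Big(\frac{d_{\max}}{n}\Big)^{1/2}.
\]
This replaces the factor $\tau_{\rm mix}(P)$ in~\eqref{eq:BFF2} by $d_{\min}^{-1/2}\le1$.
\end{remark}

The proof measures how much each influence $\chi_j(k)$ oscillates in time. For a finite or infinite real sequence $z=(z_k)$, define the norm
\[
 \|z\|_V=\sup_k|z_k|+\sup_{L}\sup_{k_0<\dots<k_L}\Big(\sum_{l=1}^L|z_{k_l}-z_{k_{l-1}}|^3\Big)^{1/3}.
\]
We use the inequalities of Doob and L\'epingle~\cite{Lep} in the following form. Every real martingale $M=(M_0,\dots,M_K)$ satisfies
\[
 \E\|M\|_V^2\le C\,\E M_K^2,\qquad \lambda\,\Prob[\|M\|_V>\lambda]\le C\,\E|M_K|\quad(\lambda>0).
\]
For the weak-type bound on the variation, see \cite[Lemma 2.12 and (3.6)]{MSZ}. For a fixed filtration the map $M_K\mapsto\|M\|_V$ is sublinear. Marcinkiewicz interpolation, with its usual constant $C(\frac1{q-1}+\frac1{2-q})$ for $q$-th powers, gives
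\begin{equation}\label{eq:lep}
 \E\|M\|_V^q\le\frac{C}{q-1}\,\E|M_K|^q\qquad(1<q\le4/3).
\end{equation}

The graph may be bipartite, so we treat odd and even times separately. Put
\[
 v_j=\frac1n+\big\|(\chi_j(2k+1))_{k\ge0}\big\|_V+\big\|(\chi_j(2k+2))_{k\ge0}\big\|_V,
\]
and note that $v_j\ge b_j>0$.

\begin{lemma}[Variation of the influences]\label{lem:var}
Every weighted-neighbor matrix satisfies~\eqref{eq:sup} and
\begin{equation}\label{eq:var}
 \sum_jv_j^p\le\frac{C}{p-1}\,\alpha^{(p-1)/2}\qquad(1<p\le2).
\end{equation}
\end{lemma}

\begin{proof}
Rescale $W$ so that $\min_id_i=1$, and hence $\max_{i,j}W_{ij}=\kappa$. Put $m_i=d_i/n$ and $\|f\|_{q,m}^q=\sum_im_i|f_i|^q$. Since $m_iP_{ij}=m_jP_{ji}$, the matrix $P$ is a contraction for each of these norms with $q\ge1$. Let $u_0=(1/d_i)_i$ and $u_k=P^ku_0$. Reversibility and $d_i\ge1$ give
\begin{equation}\label{eq:density}
 \chi_j(k)=m_j(u_k)_j,\qquad \|u_k\|_{q,m}^q\le\|u_0\|_{q,m}^q=\frac1n\sum_id_i^{1-q}\le1.
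\end{equation}

\emph{Step 1: one step of the dynamics.}
Define $(Tf)_j=\sum_im_iP_{ij}f_i$, so that $\chi(k+1)=Tu_k$. For each $j$,
\[
 \sum_im_iP_{ij}^2=\frac1n\sum_iW_{ij}P_{ij}\le\kappa a=\alpha.
\]
For $f\ge0$, stochasticity and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:endpoints}
 \sum_j(Tf)_j=\|f\|_{1,m},\qquad \max_j(Tf)_j\le\alpha^{1/2}\|f\|_{2,m}.
\end{equation}
Taking $f=u_k$ shows that $\chi_j(k+1)\le\alpha^{1/2}$. Also $\chi_j(0)=1/n\le\max_i\chi_i(1)\le\alpha^{1/2}$. This proves~\eqref{eq:sup}.

Now let $q=2p/(p+1)\in(1,4/3]$. Since $\frac qp+\frac q2(1-\frac1p)=1$, H\"older's inequality gives
$(Tf)_j^p\le(Tf^q)_j\,(Tf^{q/2})_j^{p-1}$, where powers of $f$ are entrywise. Summing over $j$ and using~\eqref{eq:endpoints}, we obtain
\begin{equation}\label{eq:interp}
 \sum_j(Tf)_j^p\le\alpha^{(p-1)/2}\big(\|f\|_{q,m}^q\big)^{(p+1)/2}.
\end{equation}

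\emph{Step 2: Rota's representation.}
For $h\in\R^n$ put $(Vh)_i=\|((P^{2k}h)_i)_{k\ge0}\|_V$. Let $X_0,\dots,X_K$ be the stationary chain with transition matrix $P$ and marginals proportional to $m$. By reversibility and the Markov property,
\[
 M_k:=(P^kh)_{X_k}=\E[h_{X_0}\mid X_k,\dots,X_K],\qquad \E[M_k\mid X_0]=(P^{2k}h)_{X_0}.
\]
Thus $(M_K,\dots,M_0)$ is a martingale with final value $h_{X_0}$. Apply the conditional Jensen inequality to the convex function $\|\cdot\|_V^q$, then use~\eqref{eq:lep} and let $K\to\infty$. The result is
\begin{equation}\label{eq:rota}
 \|Vh\|_{q,m}^q\le\frac{C}{q-1}\|h\|_{q,m}^q.
\end{equation}

\emph{Step 3: conclusion.}
Let $f=Vu_0+Vu_1$. The triangle inequality for $\|\cdot\|_V$ gives $v_j\le1/n+(Tf)_j$. Since $q-1\ge(p-1)/3$, equations~\eqref{eq:density} and~\eqref{eq:rota} give $\|f\|_{q,m}^q\le C/(p-1)$. Insert this in~\eqref{eq:interp} and observe that $(p-1)^{-(p-1)/2}$ is bounded. Finally, $\sum_jn^{-p}=n^{1-p}\le\alpha^{(p-1)/2}$. This proves~\eqref{eq:var}.
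\end{proof}

\begin{lemma}[From variation to suprema]\label{lem:chain}
For every weighted-neighbor matrix, all independent centered $\eta_1,\dots,\eta_n$ and $1<p\le2$,
\[
 \E\sup_{k\ge0}\Big|\sum_j\chi_j(k)\eta_j\Big|^p\le C\sum_jv_j^p\,\E|\eta_j|^p.
\]
\end{lemma}

\begin{proof}
Let $\epsilon_j$ be independent uniform signs. We first show that real sequences $z^1,\dots,z^n$ satisfy
\begin{equation}\label{eq:rad}
 \E\sup_k\Big|\sum_j\epsilon_jz^j_k\Big|^2\le C\sum_j\|z^j\|_V^2.
\end{equation}
We may assume that $k$ ranges over a finite set and that $\sum_j\|z^j\|_V^2=1$. The vectors $z_k=(z_k^j)_j$ then lie in the Euclidean unit ball. For $k_0<\dots<k_L$, Minkowski's inequality in $\ell^{3/2}$ gives
\[
 \Big(\sum_l\|z_{k_l}-z_{k_{l-1}}\|_2^3\Big)^{2/3}\le\sum_j\Big(\sum_l|z^j_{k_l}-z^j_{k_{l-1}}|^3\Big)^{2/3}\le1.
\]
For $r\ge1$, a maximal $2^{-r}$-separated subset $\mathcal N_r$ of $\{z_k\}$ thus has at most $1+8^r$ points. It contains all of $\{z_k\}$ when $r$ is large. Put $\mathcal N_0=\{0\}$ and link each point of $\mathcal N_r$ to a nearest point of $\mathcal N_{r-1}$. These links have length at most $2^{1-r}$. By Hoeffding's inequality and a union bound, the maximum of $|\sum_j\epsilon_jw_j|$ over the links $w$ at level $r$ has $L^2$ norm at most $C2^{-r}\sqrt r$. Summing over $r$ proves~\eqref{eq:rad}.

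By symmetrization, replacing $\eta_j$ with $\epsilon_j\eta_j$ in the lemma costs a factor of at most $2^p$. Condition on $\eta$, and apply~\eqref{eq:rad} and Jensen's inequality separately to time $0$, the odd times and the positive even times. This bounds the left side by $C\,\E(\sum_jv_j^2\eta_j^2)^{p/2}$. The lemma follows because $p/2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Lemmas~\ref{lem:var} and~\ref{lem:chain} give~\eqref{eq:sup} and~\eqref{eq:max}. For the converse, apply Lemma~\ref{lem:hubs} with $D=\lceil\alpha_0^{-1/2}\rceil\le2\alpha_0^{-1/2}$ and $M_s=4^sD$. We have
\[
 \sum_{s\ge1}4^{-s(p-1)}=\frac1{4^{p-1}-1}\ge\frac1{3(p-1)}.
\]
For $S$ large enough it follows that
\[
 \sum_jb_j^p\ge c_0^p\sum_{s=1}^SM_s^{1-p}\ge\frac{c}{p-1}\,\alpha_0^{(p-1)/2}.
\]
Put $\theta=1/(2n)$. Let $\xi_j$ take each of the values $\pm\theta^{-1/p}$ with probability $\theta/2$, and be $0$ otherwise. With probability at least $\theta/2$ the only nonzero variable is $\xi_j$, and then $(Y^*)^p=b_j^p/\theta$. These events are disjoint, so~\eqref{eq:lower} follows. Finally, for any noise with unit variances, $\E Y(k_1)^2\ge c_0^2/M_1\ge c\,\alpha_0^{1/2}$.
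\end{proof}

\section{A necessary and sufficient condition for uniform wisdom in sequences of equal-neighbor matrices}\label{sec:main}

Theorem~\ref{thm:max} already gives uniform wisdom when $\alpha\to0$ and the noise has bounded moments of some order $p>1$. We now determine exactly how far the assumption on the noise can be weakened.

\begin{theorem}[Characterization of uniform wisdom]\label{thm:main}
Let the noise be i.i.d., centered and nondegenerate. Suppose that~\eqref{eq:T} holds. Then, for every sequence of equal-neighbor matrices, and more generally of weighted-neighbor matrices with bounded $\kappa$, these four properties are equivalent:
\begin{enumerate}
\item absence of prominent individuals;
\item one-time wisdom;
\item pre-uniform wisdom;
\item uniform wisdom.
\end{enumerate}
Suppose instead that~\eqref{eq:T} fails. Then some sequence of primitive equal-neighbor matrices has properties {\rm(i)--(iii)} and satisfies $Y^*\to\infty$ in probability.
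\end{theorem}

The implication from (i) to (iv) is a special case of the next statement, in which the noise need not be identically distributed and $\kappa$ may grow.

\begin{proposition}[A sufficient condition for uniform wisdom]\label{prop:suff}
If the noise is independent, centered and satisfies~\eqref{eq:T}, then every sequence of weighted-neighbor matrices with $\alpha\to0$ is uniformly wise.
\end{proposition}

\begin{remark}[The role of the weights]
Example~\ref{ex:layers} shows that the restriction on $\kappa$ cannot be dropped from Theorem~\ref{thm:main}. In Proposition~\ref{prop:suff}, the hypothesis $\alpha\to0$ cannot be replaced by $a\to0$ and $\alpha=O(1)$. Indeed, the weighted double star of \cite[Section 3]{BFF} has $\kappa\asymp n^{1/2}$ and $a\asymp n^{-1/2}$, and it is not wise at time two.
\end{remark}

To prove the proposition we group individuals by the size of $v_j$. For $r\ge0$ put
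\[
 t_r=\exp(-2^r),\qquad B_r=\{j:\ t_{r+1}<v_j\le t_r\}.
\]
We also define the \emph{joint influence} $b_{ij}=\sup_k\chi_i(k)\chi_j(k)$. The point of the next lemma is that its second bound is $C2^{r'}$, whereas $b_{ij}\le v_iv_j$ would only give $C2^{r+r'}$.

\begin{lemma}[Individual and joint influence bounds]\label{lem:blocks}
For every weighted-neighbor matrix with $\alpha\le1$ and all $0\le r\le r'$,
\begin{equation}\label{eq:blocks}
 \sum_{j\in B_r}v_j\le C2^r,\qquad \sum_{i\in B_r}\sum_{j\in B_{r'}}b_{ij}\le C2^{r'}.
\end{equation}
\end{lemma}

\begin{proof}
For $0<t\le1/e$, use~\eqref{eq:var} with $p=1+1/\log(1/t)$ to get
\begin{equation}\label{eq:log}
 \sum_{j:\,v_j>t}v_j\le t^{1-p}\sum_jv_j^p\le C\log(1/t).
\end{equation}
The choice $t=t_{r+1}$ gives the first bound.

The Kronecker square $P\otimes P$ is the weighted-neighbor matrix of $W\otimes W$. Its parameters are $\kappa^2$, $a^2$ and $\alpha^2\le1$, and the influence of its node $(i,j)$ at time $k$ is $\chi_i(k)\chi_j(k)$. Applying~\eqref{eq:log} to this matrix gives
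\[
 \sum_{(i,j):\,b_{ij}>t}b_{ij}\le C\log(1/t).
\]
Take $t=t_{r'+1}^3$, so that the right side is at most $C2^{r'}$. Each remaining pair in $B_r\times B_{r'}$ has $b_{ij}\le t\le t_{r'+1}v_iv_j$. By the first bound, these pairs contribute at most $C4^{r'}t_{r'+1}\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Put $g_r=g(t_r^{-1/2})$ and $\delta_r=2^{-r/4}$. For $r\ge2$, the interval $[\exp(2^{r-2}),\exp(2^{r-1})]$ contributes at least $2^{r-2}g_r$ to the integral in~\eqref{eq:T}. Hence
\[
 \gamma:=\sum_{r\ge r_0}2^rg_r\longrightarrow0\qquad\text{as }r_0\to\infty.
\]
Fix $\varepsilon\in(0,1)$. Using Lemma~\ref{lem:tail}, take any $r_0\ge2$ so large that
\begin{equation}\label{eq:r0}
 t_r^{1/2}\le4^{-r}\le\varepsilon\quad(r\ge r_0),\qquad \omega(t_{r_0}^{-1/2})+2\sum_{r\ge r_0}\delta_r\le\varepsilon.
\end{equation}
The case $p=2$ of~\eqref{eq:var} shows that $\max_jv_j\le C\alpha^{1/4}$. For all large $n$ we therefore have $\alpha\le1$, and the sets $B_r$ with $r\ge r_0$ partition the population. All block indices below are at least $r_0$.

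If $j\in B_r$ and $\delta\ge4^{-r}$, then $\delta/v_j\ge t_r^{-1/2}$. The definition of $g$ gives
\begin{equation}\label{eq:tailj}
 \Prob[v_j|\xi_j|>\delta]\le\frac{v_jg_r}{\delta}\qquad(j\in B_r,\ \delta\ge4^{-r}).
\end{equation}
For $j\in B_r$ define
\[
 \eta_j=\xi_j\one_{\{v_j|\xi_j|\le4^{-r}\}},\qquad \zeta_j=|\xi_j|\one_{\{4^{-r}<v_j|\xi_j|\le\varepsilon\}}.
\]

\emph{Step 1: large errors.}
By~\eqref{eq:tailj} and~\eqref{eq:blocks}, the probability that $v_j|\xi_j|>\varepsilon$ for some $j$ is at most $C\gamma/\varepsilon$. Outside this event,
\begin{equation}\label{eq:split}
 |Y(k)|\le\Big|\sum_j\chi_j(k)\eta_j\Big|+\sum_j\chi_j(k)\zeta_j\qquad\text{for all }k.
\end{equation}

\emph{Step 2: small errors.}
For $j\in B_r$ we have $v_j^2\E\eta_j^2\le4^{-r}Av_j$. Lemma~\ref{lem:chain} with $p=2$ and~\eqref{eq:blocks} give
\[
 \E\sup_k\Big|\sum_j\chi_j(k)(\eta_j-\E\eta_j)\Big|^2\le CA\sum_{r\ge r_0}4^{-r}2^r\le CA2^{-r_0}.
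\]
Since $\xi_j$ is centered, $|\E\eta_j|\le\omega(t_{r_0}^{-1/2})$. The influences sum to one at every time. Hence, outside an event of probability at most $CA2^{-r_0}/\varepsilon^2$,
\begin{equation}\label{eq:small}
 \sup_k\Big|\sum_j\chi_j(k)\eta_j\Big|\le\varepsilon+\omega(t_{r_0}^{-1/2}).
\end{equation}

\emph{Step 3: intermediate errors within a block.}
For $j\in B_r$, inequality~\eqref{eq:tailj} gives
\[
 v_j\E\zeta_j\le4^{-r}\,\Prob[v_j|\xi_j|>4^{-r}]+\int_{4^{-r}}^1\Prob[v_j|\xi_j|>\delta]\,d\delta\le3r\,v_jg_r.
\]
Define
\[
 Z_r(k)=\max_{j\in B_r}\chi_j(k)\zeta_j,\qquad Q_r=\sum_{i,j\in B_r,\ i\ne j}b_{ij}\zeta_i\zeta_j,
\]
with $Z_r(k)=0$ if $B_r$ is empty. Note that $Z_r(k)\le\varepsilon$. Nonnegative numbers $z_j$ with sum $\Sigma$ and maximum $z_*$ satisfy
$(\Sigma-z_*)^2\le\Sigma^2-\Sigma z_*\le\sum_{i\ne j}z_iz_j$. Therefore
\begin{equation}\label{eq:within}
 \sum_{j\in B_r}\chi_j(k)\zeta_j\le Z_r(k)+Q_r^{1/2}\qquad\text{for all }k.
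\end{equation}
Independence and~\eqref{eq:blocks} give $\E Q_r\le C2^rr^2g_r^2$, so that $\E Q_r^{1/2}\le C2^rg_r$. Outside an event of probability at most $C\gamma/\varepsilon$, we thus have
\begin{equation}\label{eq:Q}
 \sum_rQ_r^{1/2}\le\varepsilon.
\end{equation}

\emph{Step 4: intermediate errors in different blocks.}
Let $\mathcal E$ be the event that, for some time $k$ and some $r<r'$, both $Z_r(k)$ and $Z_{r'}(k)$ exceed $\delta_r$. Suppose that $\mathcal E$ occurs, and let $i\in B_r$ and $j\in B_{r'}$ attain the two maxima. Then
\begin{equation}\label{eq:witness}
 v_i|\xi_i|>\delta_r\qquad\text{and}\qquad v_j|\xi_j|>\delta_r.
\end{equation}
Moreover $\zeta_i\le1/v_i$ and $\zeta_j\le1/v_j$, so $\chi_i(k)>\delta_rv_i$ and $\chi_j(k)>\delta_rv_j$. The pair must therefore satisfy the deterministic condition $b_{ij}>\delta_r^2v_iv_j$.

For a fixed pair satisfying this condition, independence and~\eqref{eq:tailj} bound the probability of~\eqref{eq:witness} by
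\[
 \delta_r^{-2}v_iv_jg_rg_{r'}\le\delta_r^{-4}b_{ij}g_rg_{r'}=2^rg_rg_{r'}b_{ij}.
\]
Here~\eqref{eq:tailj} applies to both individuals because $\delta_r\ge4^{-r}\ge4^{-r'}$. A union bound over pairs and the second bound in~\eqref{eq:blocks} now give
\[
 \Prob[\mathcal E]\le C\sum_{r<r'}2^rg_r\,2^{r'}g_{r'}\le C\gamma^2.
\]
Suppose that $\mathcal E$ does not occur, and fix $k$. List the indices with $Z_r(k)>\delta_r$ as $r_1<r_2<\cdots$. Then $Z_{r_1}(k)\le\varepsilon$, and $Z_{r_{l+1}}(k)\le\delta_{r_l}$ for each $l\ge1$. Every unlisted index has $Z_r(k)\le\delta_r$. It follows that
\begin{equation}\label{eq:across}
 \sum_rZ_r(k)\le\varepsilon+2\sum_{r\ge r_0}\delta_r\qquad\text{for all }k.
\end{equation}

\emph{Step 5: conclusion.}
Outside the four exceptional events, combine \eqref{eq:split}--\eqref{eq:Q} and~\eqref{eq:across} with~\eqref{eq:r0} to obtain $Y^*\le4\varepsilon$. Hence
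\[
 \limsup_{n\to\infty}\Prob[Y^*>4\varepsilon]\le C\Big(\frac\gamma\varepsilon+\frac{A2^{-r_0}}{\varepsilon^2}+\gamma^2\Big).
\]
The right side tends to zero as $r_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:one} shows that (i) and (ii) are equivalent. When $\kappa$ is bounded, (i) and (iii) are equivalent because $a\le\max_jb_j\le(\kappa a)^{1/2}$, by~\eqref{eq:sup}. Neither equivalence uses~\eqref{eq:T}. Clearly (iv) implies (ii). Under~\eqref{eq:T}, Proposition~\ref{prop:suff} shows that (i) implies (iv).

Now suppose that~\eqref{eq:T} fails, and fix an integer $D\ge1$. The function $g$ is nonincreasing and bounded by $A=\E|\xi|$, so $\sum_{s\ge1}g(4^sD^2)=\infty$. Choose $z_s\ge4^sD^2$ with
\[
 z_s\,\Prob[|\xi|>z_s]\ge\tfrac12g(4^sD^2),
\]
and set $M_s=\lfloor z_s/D\rfloor$. Then $M_s\ge4^sD$ and
\[
 M_s\,\Prob[|\xi|>DM_s]\ge\frac{z_s}{2D}\,\Prob[|\xi|>z_s]\ge\frac{g(4^sD^2)}{4D}.
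\]
We can therefore choose $S$ with $\sum_{s\le S}M_s\,\Prob[|\xi|>DM_s]\ge D$.

For every $n$ beyond a threshold depending on $D$, Lemma~\ref{lem:hubs} provides a primitive equal-neighbor matrix with $a\le D^{-2}$ and $b_j\ge c_0/M_s$ on $H_s$. For this matrix $\sum_j\Prob[b_j|\xi_j|>c_0D]\ge D$. Lemma~\ref{lem:large} gives
\[
 \Prob[Y^*>c_0D/2]\ge1-e^{-D}-\frac{2A}{c_0D}.
\]
Let $D=D(n)$ tend to infinity slowly enough that $n$ stays beyond the threshold. Then $a\to0$, so (i)--(iii) hold, while $Y^*\to\infty$ in probability.
\end{proof}

\section{Conclusions}\label{sec:concl}

For equal-neighbor averaging with nondegenerate i.i.d.\ noise satisfying~\eqref{eq:T}, the first round of discussion decides whether a large crowd stays accurate throughout its trajectory. The speed of mixing plays no role, and condition~\eqref{eq:T} cannot be weakened. With unit variances and one-time influences at most $a$, the worst-case root mean square of the largest error has order $a^{1/4}$. For weighted-neighbor sequences with unbounded $\kappa$ we have given only a sufficient condition, and a characterization in terms of the network is left open.

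\end{document}
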